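# Best-of-k Diverse Planning under Log-Concave Costs via Sparse Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse planners return k plans in the hope that one of them suits a user whose costs are not fully known. Existing guarantees for plan selection concern distance-based surrogates for this goal, and they are relative to a pool of generated plans. In this work, we minimize the expected cost of the best of the k plans, and we compete with the best k among *all* plans. We assume that the n action costs are non-negative and jointly log-concave, which allows them to be correlated. Our algorithms use only samples of the costs and a black-box cost-optimal planner. We show that: (1) for every integer t ≥ 0, a randomized greedy search attains ratio O(k^{1/(t+1)}) with k·(O(n log² k))^t planner calls; (2) for fixed t and large n ≥ k³, improving this ratio by more than a constant factor takes Ω̃(n^{t+1}/k) calls; (3) for fixed ε, a pool generated by n^{O(log k)} calls contains a (1+ε)-optimal set with high constant probability, and the order of this exponent is optimal for every constant ratio; (4) from any pool, beam search selects within a factor 4+ε of the best subset, and a polynomial-time algorithm selects within e/(e−1)+ε.

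## 1 Introduction

A planner rarely knows the true cost of each action. Travel times fluctuate, and users weigh criteria in ways they have not stated. Diverse planning responds by offering several plans and leaving the final choice to the user (Nguyen et al. 2012). Leading systems work in two stages: they generate a large pool of plans and then select k of them (Katz and Sohrabi 2020).

Zhong, Shati, and Cohen (2024) studied the second stage. They combined plan quality with pairwise distance, proved constant ratios for beam search, and showed experimentally that wider beams find better sets. Three questions remain.

- How well does the selected set serve the user?
- How does it compare with plans that never entered the pool?
- What does additional computation provably buy?

On the last question, their ratios are the same at every beam width. More broadly, den Hertog et al. (2026) list performance guarantees for two-stage approaches based on diverse solutions as a research direction.

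In this work, we answer these questions when the uncertainty about costs is log-concave. We replace the distance-based criteria with the quantity they stand in for: the expected cost of the plan that the user picks. Our contributions are as follows.

- We give a greedy search over the full plan space with a depth parameter t. It attains ratio O(k^{1/(t+1)}) with k·(O(n log² k))^t planner calls. Its basis is a dimension-free lemma that replaces any rare event by a reweighting of only t actions.
- We prove that this trade-off is optimal up to constants for fixed t and large n ≥ k³, among all algorithms that use the planner as a black box. Under Gap-ETH, an exponent linear in t is also necessary for explicit shortest-path instances.
- We give an end-to-end guarantee for the two-stage approach. For fixed ε, it uses n^{O(log k)} calls and loses 1+ε in generation. In selection it loses 4+ε with beam search, or e/(e−1)+ε with convex programming. For fixed k, exhaustive selection gives a randomized polynomial-time approximation scheme whenever the planner runs in polynomial time.

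## 2 Background

There are n ≥ 2 actions, and k ≥ 2 plans are requested. As in the multi-set view of Katz, Sohrabi, and Udrea (2022), we identify a plan with the vector π that counts how often it uses each action. Its cost under a vector x is π·x. The admissible plans form a finite, non-empty set 𝒫 of non-zero vectors, which may be exponentially large. Our algorithms only use π ≥ 0, so the coordinates may equally be scores on n criteria. Inequalities between vectors are coordinatewise.

An *α-approximate planner* takes w ≥ 0 and returns a plan Plan(w) ∈ 𝒫 whose cost under w is at most α times the minimum. A cost-optimal planner has α = 1.

### 2.1 Diverse Planning and Solution Portfolios

Nguyen et al. (2012) evaluate a plan set by its expected best value when a distribution over preferences is available. The same objective appears as *segmentation* (Kleinberg, Papadimitriou, and Raghavan 2004), *stochastic K-adaptability* (Buchheim and Prünte 2019), and *solution portfolios* (Drygala et al. 2025).

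The closest guarantee we know for an implicit solution space is due to Drygala et al. They obtain a constant ratio for *maximization* over a matroid with independent 0/1 values, and they name shortest paths as a motivating application.

Minimization is more fragile. For arbitrary distributions, deciding whether k plans from an explicit pool can achieve expected cost zero encodes Set Cover. No finite ratio is therefore possible in polynomial time unless P = NP. Work on minimizing the expected minimum of independent variables allows a larger budget than the optimum has (Goel, Guha, and Munagala 2010; Wang, Gupta, and Williams 2022). We keep the budget k and allow any plan space, in exchange for log-concavity.

### 2.2 Log-Concave Costs

A random vector is *log-concave* if it has a density e^{−V} on an affine subspace, with V convex and possibly infinite. Examples include:

- the uniform distribution on a polytope of cost vectors consistent with a user's answers;
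- correlated Gaussians restricted to non-negative costs;
- linear images of independent uniform or exponential factors.

The class is closed under conditioning on convex sets and under multiplying the density by e^{−λ·x}. A log-concave Y also satisfies

$$\Pr[Y\in(1-s)K+sK']\ge \Pr[Y\in K]^{1-s}\Pr[Y\in K']^{s}\tag{1}$$

for convex sets K, K′ and 0 < s < 1 (Prékopa 1973; Borell 1975). The following consequences are standard; see Barlow and Proschan (1975). All proofs appear in the appendix.

**Lemma 1.** *Let Y be log-concave, and let Z = c(Y), where c is concave and non-negative on the support of Y. Suppose that z = E Z > 0.*

*(i) Pr[Z ≤ s] ≤ s/z for all s ≥ 0.*

*(ii) E Z^i ≤ i! z^i for all integers i ≥ 1.*

*(iii) For 0 < δ ≤ 1, the average of N independent copies of Z lies in (1±δ)z, except with probability 2e^{−Nδ²/4}.*

*(iv) If Pr[B] = q > 0, then qz/2 ≤ E[Z | B] ≤ z/q.*

## 3 Best-of-k Framework for Diverse and High-Quality Plans

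Throughout, X ≥ 0 is a log-concave vector of action costs with mean μ > 0. For a non-empty set S of plans, we define

$$f(S)=\mathbb E\min_{\pi\in S}\pi\cdot X,\qquad \mathrm{OPT}_k=\min_{S\subseteq\mathcal P,\;1\le|S|\le k} f(S).\tag{2}$$

We write OPT_k(Π) for the optimum within a pool Π. Our algorithms access X only through independent samples. Running times count each sample and each real operation as one step.

### 3.1 Quality and Diversity

Objective (2) rewards plans that are cheap, and it rewards plans that are cheap in different circumstances. Expected costs and pairwise distances do not determine it.

**Example 1.** Consider 2k plans, each consisting of its own single action. Half have constant cost 1−ε. The others have independent exponential costs of mean 1. All stability distances equal 1. Any criterion of Zhong, Shati, and Cohen with positive weight on quality, evaluated at the expected costs, therefore selects the first half. This gives f = 1−ε, whereas the second half has f = 1/k.

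### 3.2 The Value of Additional Plans

Under log-concavity, the value of a set cannot depend on having all of its members. We derive this from a theorem of Ball (1988).

**Lemma 2.** *For every non-empty set O of plans, there is a probability vector β on O such that β(R) f(R) ≤ f(O) for all non-empty R ⊆ O. In particular, OPT_j ≤ (k/j) OPT_k for 1 ≤ j ≤ k, and the same holds within any pool.*

Thus the plan of least expected cost has ratio k on its own. In Example 1, the distance-based criteria do no better than this single plan.

## 4 Efficient Approximation Algorithms

In Section 4.1, we present the greedy search and its trade-off. In Section 4.2, we generate a pool that contains a near-optimal set. In Section 4.3, we analyze selection from a pool. Table 1 collects these results and the lower bounds of Section 5.

| Planner calls | Selection | Ratio | Origin |
|---|---|---|---|
| 1, given μ | none | k | Lemma 2 |
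| k·(O(n log² k))^t | greedy | O(k^{1/(t+1)}) | Theorem 1 |
| n^{O(log k)} | beam search | 4k/(k+3) + ε | Corollary 1 |
| n^{O(log k)} | convex programs | e/(e−1) + ε | Corollary 1 |
| n^{O(log k)} | exhaustive | 1 + ε | Corollary 1 |
| n^{t+1/2}, t fixed | any | Ω(k^{1/(t+1)}) | Corollary 2 |
| n^{o(log k)} | any | unbounded | Corollary 2 |

Table 1: Ratios against OPT_k for log-concave costs, a cost-optimal planner and fixed ε. The lower bounds assume large n ≥ k³.

### 4.1 Greedy Search with Tilted Costs

A useful new plan is very cheap on some event of probability about 1/k. If we knew that event, we could call the planner on the mean costs within it. The difficulty is that the event may involve all n actions.

For a random vector Y ≥ 0 and a vector λ ≥ 0, let L(λ) = E e^{−λ·Y}. The *tilted law* Q_λ has density e^{−λ·y}/L(λ) with respect to the law of Y. We denote its mean by w(λ). Our main lemma replaces any event by a tilt of few actions.

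**Lemma 3.** *Let Y ≥ 0 be log-concave with positive mean. Let B be an event of probability at least p > 0, let b = E[Y | B], and let t ≥ 0 be an integer. Let θ_a be the power of two in [4b_a, 8b_a). There is a vector u of non-negative integers, with at most t non-zero entries, such that λ_a = u_a/θ_a satisfies:*

*(a) Σ_a u_a ≤ (4/3) ln(1/p) and L(λ) ≥ p^{4/3};*

*(b) w(λ) ≤ 24 p^{−1/(t+1)} b;*

*(c) Pr[π·Y ≤ 4 π·w(λ)] ≥ p/4 for every π ≥ 0.*

By (b), a plan that is cheap on B looks fairly cheap under w(λ). By (c), *every* plan that looks cheap under w(λ) is cheap with probability Ω(p), so it does not matter which one the planner returns.

The intuition is that B carries at most ln(1/p) units of information. Each action that remains a factor F cheaper on B than under the current tilt accounts for about ln F of them. Entropy arguments that produce sparse approximations are known from work on Chang's lemma (Lee 2017). Here, log-concavity gives multiplicative errors and a gain per coordinate that grows with the error.

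Algorithm 1 tries all tilts that the lemma can produce. Given an estimate μ̂ of μ, let Λ_t contain the vectors λ with at most t non-zero entries, each of the form λ_a = u/θ, where

- u is an integer in [1, 2 ln(2k)], and
- θ is a power of two in [μ̂_a/(4k), 48k μ̂_a].

Then |Λ_t| = (O(n log² k))^t. We take s = Θ(log(nk)) and N = Θ(k^{4/3}s), with sufficiently large constants. All estimates of f use fresh samples and have relative error 1/(1000k).

**Algorithm 1: Greedy Search with Tilted Costs**

**Input:** A sampler for X, a planner
**Parameter:** Cardinality k, depth t
**Output:** S ⊆ 𝒫 with |S| ≤ k

```
1: μ̂ ← average of s samples;  S ← {Plan(μ̂)}
2: for i = 2, ..., k do
3:    h ← (estimate of f(S)) / 3;  C ← ∅
4:    A ← {x : π·x ≥ h for all π in S}
5:    for λ in Λ_t do
6:       draw N samples; keep each x with probability 1[x ∈ A]·exp(−λ·x)
7:       if at least s are kept, add Plan(average of the first s) to C
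8:    end for
9:    add to S the π in C, if any, with the least estimate of f(S ∪ {π})
10: end for
11: return S
```

The set A contains the cost vectors that the current plans serve badly. It is convex, so Lemma 3 applies afresh in each round.

**Theorem 1.** *For log-concave costs, an α-approximate planner and any integer t ≥ 0, Algorithm 1 makes at most k·(O(n log² k))^t planner calls. With probability at least 2/3, it returns S with*

$$f(S)=O\big(\alpha\,k^{1/(t+1)}\big)\cdot \mathrm{OPT}_k .$$

*The implied constants are absolute. The remaining work is polynomial in n, k and |Λ_t|.*

Successive depths give ratios of order k, k^{1/2}, k^{1/3}, and so on. The ratio becomes constant at t = ⌈log k⌉.

### 4.2 Generating a Near-Optimal Pool

At the far end of this trade-off, a non-adaptive method gives a much better constant. We draw N samples and call the planner on the average of every subset of size s, with N and s as in Appendix A.5.

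Guessing cluster means from a small sample is a classical technique (Inaba, Katoh, and Imai 1994; see also Kleinberg, Papadimitriou, and Raghavan 2004). It gives relative error here because the region in which a plan is best is convex. The costs remain log-concave inside that region.

**Theorem 2.** *For log-concave costs, an α-approximate planner and 0 < ε ≤ 1, this method makes (n/ε)^{O(ε^{−2} log(k/ε))} calls. With probability at least 9/10, the resulting pool Π satisfies OPT_k(Π) ≤ (1+ε) α OPT_k.*

### 4.3 Approximation Guarantees for Selection

We now consider an arbitrary pool. Beam search keeps the m best sets of each size and extends each by one plan. The analysis uses the observation of Zhong, Shati, and Cohen (2024, Lemma 1) that the best set in a beam is at least as good as every extension of the previous best set. Part (b) optimizes the expected outcome of a rounding procedure directly, as in Dughmi, Roughgarden, and Yan (2011).

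**Theorem 3.** *Let the costs be log-concave, let |Π| ≥ k, and let 0 < ε ≤ 1. Let f̂ be the empirical version of f on Θ(ε^{−2} k log |Π|) samples. With probability at least 9/10:*

*(a) beam search on f̂, with any width, returns S with f(S) ≤ (1+ε) · 4k/(k+3) · OPT_k(Π);*

*(b) a set S of at most k plans with f(S) ≤ (1+ε) · e/(e−1) · OPT_k(Π) can be computed in time polynomial in 1/ε and the encoding length of the pool and the samples.*

The proof only needs each plan's cost to be a positive concave function of X. In that larger model, e/(e−1) is optimal unless NP ⊆ BPP. To see this, give a set T the cost min_{a∈T} X_a, where the X_a are independent unit exponentials. Then f(S) = 1/|⋃_{T∈S} T|, and the hardness of maximum coverage applies (Feige 1998). We do not claim that e/(e−1) is optimal for linear costs.

Combining Theorems 2 and 3 gives a guarantee for both stages together.

**Corollary 1.** *Fix ε > 0. For log-concave costs, n^{O(log k)} non-adaptive calls to an α-approximate planner suffice for each of the following ratios, with probability at least 4/5:*

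- *(4k/(k+3)+ε)α, using beam search;*
- *(e/(e−1)+ε)α, using the convex programs;*
- *(1+ε)α, using exhaustive selection on f̂.*

For fixed k, the last option is a randomized polynomial-time approximation scheme for shortest paths, spanning trees and perfect matchings with log-concave costs.

## 5 Lower Bounds

### 5.1 Planner Calls

Our lower bound allows a stronger planner than the algorithms use. A *top-K planner* returns the K cheapest plans under a given cost vector. Such planners are commonly used to generate pools (von Tschammer, Mattmüller, and Speck 2022). The algorithm may know the distribution and use unlimited computation, but it learns about 𝒫 only from the planner.

**Theorem 4.** *Let 1 ≤ j ≤ d be integers. Put ℓ = ⌈max{d, 8 ln(2k), log₂ K}⌉ and R = (d−j+1)ℓ, and let n ≥ max{kd, 2R}. Let the action costs be independent and uniform on [0,1]. Suppose that, for every 𝒫 and every top-K planner, a randomized algorithm attains a ratio below*

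$$\frac{d-j+1}{16d}\,k^{1/d}$$

*with probability at least 2/3. Then its worst-case number of calls is at least*

$$\frac{(n/2R)^j}{2k\binom dj}-k .$$

**Corollary 2.** *Let n ≥ k³ be sufficiently large, and let K be polynomial in n.*

*(a) For fixed t, any ratio below k^{1/(t+1)}/(16(t+1)) requires Ω(n^{t+1}/(k log^{t+1} n)) calls. Hence the best ratio attainable for log-concave costs with n^{t+1/2} calls is Θ(k^{1/(t+1)}).*

*(b) Any constant ratio requires n^{Ω(log k)} calls as k grows.*

### 5.2 Explicit Shortest-Path Instances

Access to the inside of the planner does not remove the dependence on t.

**Theorem 5.** *Assume randomized Gap-ETH. Consider shortest paths in an acyclic graph of size N with log-concave edge costs. For no constant c and function h is there an algorithm that, given k and t, attains ratio c·k^{1/(t+1)} in time h(k,t)·N^{o(t)}.*

## 6 Discussions and Future Work

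For objective (2), the results locate the difficulty in generation. Selection from any pool has a small constant ratio in polynomial time. Obtaining a pool with a constant ratio can take quasi-polynomially many calls.

The results have several limits. They concern objective (2), and they do not improve the known ratios for distance-based criteria. The constant in Theorem 1 is large and has not been optimized, and we report no experiments. The lower bounds use plans that repeat actions, which is equivalent to having perfectly correlated actions. They also need n to be large relative to k.

It remains open whether selection with linear log-concave costs has a polynomial-time approximation scheme when k is part of the input. We also do not know whether the bound of Theorem 1 can be attained by non-adaptive calls, or whether the factor ε^{−2} in Theorem 2 is necessary.

## 7 Conclusion

We studied diverse planning through the expected cost of the plan that the user chooses. Under log-concave costs, this objective can be approximated over the entire plan space with an ordinary planner. For fixed t and large n, about n^t calls buy a ratio of order k^{1/(t+1)}, and a substantial improvement requires almost another factor of n. With n^{O(log k)} calls, generating a pool and then running beam search has a constant ratio against all plans.

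## Appendix: Proofs

The function min_{π∈S} π·x is concave. Lemma 1 therefore applies to it, as well as to individual action costs and plan costs. By Lemma 1(i), all these costs are positive almost surely.

### A.1 Proof of Lemma 1

By (1), H(s) = Pr[Z ≥ s] is log-concave. Since H(0) = 1, we have H(s+s′) ≤ H(s)H(s′).

(i) If H(s) < 1, then

$$z=\int_0^\infty H\le s\sum_{i\ge0}H(s)^i=\frac{s}{1-H(s)}.$$

Hence Pr[Z < s] ≤ s/z for all s > 0. Taking limits from the right gives (i).

(ii) We have

$$\frac{\mathbb E Z^i}{i!}=\int_{[0,\infty)^i}H(s_1+\dots+s_i)\,ds\le z^i .$$

(iii) By (ii), E e^{vZ/z} ≤ 1/(1−v) and E e^{−vZ/z} ≤ 1−v+v² for 0 ≤ v < 1. Chernoff's method with v = δ/(1+δ) bounds the upper tail by e^{−N(δ−ln(1+δ))} ≤ e^{−Nδ²/4}. With v = δ/2, it bounds the lower tail by e^{−Nδ²/4}.

(iv) The upper bound follows from Z ≥ 0. By (i), E[Z·1_B] ≥ ∫₀^∞ (q − s/z)₊ ds = q²z/2. ∎

### A.2 Proof of Lemma 2

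We use the following form of Ball's theorem (Ball 1988; for functions that need not be even, see Brazitikos et al. 2014, Section 2.5). If H: ℝ^m → [0,∞) is log-concave with finite positive integral and H(0) = 1, then the set {y : ∫₀^∞ H(sy) ds ≥ 1} is convex.

For y ≥ 0 indexed by O, put

$$H(y)=\Pr[\pi\cdot X\ge y_\pi\text{ for all }\pi\in O],$$

and put H = 0 outside the orthant. By (1), H is log-concave. Its integral is E ∏_π (π·X), which is finite and positive. Define Γ(0) = 0 and, for non-zero y ≥ 0,

$$\Gamma(y)=\Big(\int_0^\infty H(sy)\,ds\Big)^{-1}=\Big(\mathbb E\min_{\pi:\,y_\pi>0}\frac{\pi\cdot X}{y_\pi}\Big)^{-1}.$$

The function Γ is finite, non-decreasing and positively homogeneous. By Ball's theorem, {Γ ≤ 1} is convex, so Γ is convex. Also, Γ(1_R) = 1/f(R).

Let g be a subgradient of Γ at the interior point 1_O. Homogeneity gives g·1_O = Γ(1_O) and Γ(y) ≥ g·y for all y ≥ 0. Monotonicity gives g ≥ 0. Thus β = f(O)g is a probability vector, and 1/f(R) ≥ β(R)/f(O).

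For the last claim, take an optimal O and let R consist of its min{j,|O|} plans of largest weight. Then β(R) ≥ j/k. ∎

### A.3 Proof of Lemma 3

By Lemma 1(iv), b > 0. Put

$$r=\ln(1/p),\qquad \gamma=\frac r{t+1}+\ln\frac3e .$$

For a vector u of non-negative integers, let |u| be the sum of its entries and ‖u‖₀ the number of non-zero entries. With λ_a = u_a/θ_a, define

$$\Psi(u)=|u|+\ln L(\lambda)+\gamma\|u\|_0 .$$

Jensen's inequality on B gives

$$L(\lambda)\ge p\,e^{-\lambda\cdot b}\ge p\,e^{-|u|/4}.\tag{3}$$

Hence Ψ(u) ≥ (3/4)|u| + γ‖u‖₀ − r. Since Ψ(0) = 0, a minimizer u exists and satisfies

$$\tfrac34|u|+\gamma\|u\|_0\le r .$$

As γ(t+1) > r, we get ‖u‖₀ ≤ t. We also get |u| ≤ 4r/3, and then L(λ) ≥ p^{4/3} by (3). This proves (a).

Write w = w(λ), and let E_λ denote expectation under Q_λ. This law is log-concave.

*Part (b).* Let ξ be an independent unit exponential. Lemma 1(i), applied under Q_λ, gives

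$$\mathbb E_\lambda e^{-Y_a/\theta_a}=\Pr[Y_a\le\theta_a\xi]\le\theta_a/w_a .$$

Increasing u_a by one cannot decrease Ψ, so 1 + ln(θ_a/w_a) + γ ≥ 0. Therefore

$$w_a\le e^{1+\gamma}\theta_a=3p^{-1/(t+1)}\theta_a\le 24\,p^{-1/(t+1)}b_a .$$

*Part (c).* If u = 0, the claim follows from Markov's inequality. Otherwise, consider any a with u_a ≥ 1. Decreasing u_a by one cannot decrease Ψ and does not increase ‖u‖₀. Hence E_λ e^{Y_a/θ_a} ≥ e. If w_a ≤ θ_a/2, Lemma 1(ii) would bound this expectation by 2. So w_a > θ_a/2 on the support of u, and λ·w ≥ |u|/2.

By Lemma 1(i), the event {λ·Y ≥ |u|/4} has Q_λ-probability at least 1/2. By Markov's inequality, its intersection with {π·Y ≤ 4π·w} has Q_λ-probability at least 1/4. On this intersection, (3) bounds the density e^{−λ·y}/L(λ) by 1/p. Its probability under the law of Y is therefore at least p/4. ∎

### A.4 Proof of Theorem 1

The algorithm makes at most k|Λ_t| calls. Put

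$$M=\mathrm{OPT}_k,\qquad F=24(2k)^{1/(t+1)},\qquad D=256\,\alpha FkM .$$

By Lemma 1(iii), with probability at least 9/10, we have μ̂ ∈ (1±1/3)μ and all estimates of f have the stated accuracy. This takes O(k² log(k|Λ_t|)) samples per estimate. We analyze the run assuming these bounds.

By Lemma 2, the first plan has expected cost at most 2α OPT₁ ≤ 2αkM ≤ D. Adding plans never increases f.

Consider a round that starts with G = f(S) > D/k. Put j = ⌈D/G⌉, so that j ≤ k and j ≤ 2D/G.

*Step 1: some plan is often cheap on A.* We have G/4 ≤ h ≤ G/2, so Pr[X ∈ A] ≥ 1/2 by Lemma 1(i). Let Y be X conditioned on A. It is log-concave.

By Lemma 2, some set O of at most j plans has f(O) ≤ kM/j. Put y = 4kM/j. By Markov's inequality, all plans of O cost more than y with probability at most 1/4 under X, and hence at most 1/2 under Y. So for some π* ∈ O, the event B = {π*·Y ≤ y} has probability at least p = 1/(2j).

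*Step 2: the corresponding tilt is tried.* Apply Lemma 3 to Y, B and p, obtaining b, θ and λ. Note that π*·b ≤ y.

Under X, the event A ∩ B has probability at least 1/(4k). Lemma 1(iv) gives μ_a/(8k) ≤ b_a ≤ 4kμ_a. Hence θ_a ∈ [μ̂_a/(4k), 48kμ̂_a]. Together with Lemma 3(a), this shows that λ ∈ Λ_t.

For this λ, line 6 keeps each sample with probability Pr[X ∈ A]·L(λ) ≥ (2k)^{−4/3}/2. The kept samples are independent with law Q_λ. By a Chernoff bound and Lemma 1(iii), except with probability 1/(10k), at least s samples are kept and the average ŵ of the first s lies in (1±1/3)w(λ).

*Step 3: the returned plan makes progress.* Let π = Plan(ŵ). By Lemma 3(b),

$$\pi\cdot w(\lambda)\le\tfrac32\,\pi\cdot\hat w\le\tfrac32\,\alpha\,\pi^*\!\cdot\hat w\le2\alpha\,\pi^*\!\cdot w(\lambda)\le2\alpha Fy .$$

Hence 4π·w(λ) ≤ 32αFkM/j = D/(8j) ≤ G/8. By Lemma 3(c),

$$\Pr[X\in A\text{ and }\pi\cdot X\le G/8]\ge\frac12\cdot\frac p4=\frac1{16j}.$$

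On this event, every plan of S costs at least G/4. Adding π therefore lowers f by at least G/(128j).

Choosing a candidate by its estimate loses at most 3G/(1000k) ≤ G/(256j). The new value G′ thus satisfies

$$G'\le G-\frac{G}{256j}\le G-\frac{G^2}{512D},\qquad\text{and so}\qquad \frac1{G'}\ge\frac1G+\frac1{512D}.$$

*Step 4: summing over rounds.* If some round starts with G ≤ D/k, the final value is at most D/k. Otherwise, the reciprocal of the final value is at least 1/D + (k−1)/(512D) ≥ k/(512D). In both cases,

$$f(S)\le 512D/k=2^{17}\alpha FM=O\big(\alpha k^{1/(t+1)}\big)M .$$

The total failure probability is at most 1/5. ∎

### A.5 Proof of Theorem 2

Put

$$\delta=\varepsilon/5,\qquad \eta=\delta^2/4,\qquad s=\lceil4\delta^{-2}\ln(40n/\eta)\rceil,\qquad N=\lceil2sk/\eta\rceil .$$

There are at most (eN/s)^s subsets of size s, which is within the stated number of calls.

Let π₁, …, π_k be an optimal set, with repetitions if necessary. Let C_i be the set of cost vectors for which i is the first index minimizing π_i·x. These cells are convex and partition the space. Write p_i = Pr[X ∈ C_i] and, when p_i > 0, b_i = E[X | C_i]. Then

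$$\mathrm{OPT}_k=\sum_i p_i\,\pi_i\cdot b_i .$$

Call a cell *served* if it receives at least s samples and the average b̂_i of the first s lies in (1±δ)b_i.

Suppose that p_i ≥ η/k. The cell receives at least 2s samples in expectation, so it receives fewer than s with probability at most e^{−s/4} ≤ η/20. The law of X on C_i is log-concave. By Lemma 1(iii), the average is inaccurate with probability at most 2n·e^{−sδ²/4} ≤ η/20.

By Markov's inequality, with probability at least 9/10 the unserved cells with p_i ≥ η/k have total mass at most η. The cells with p_i < η/k also have total mass at most η.

For each served cell, the pool contains σ_i = Plan(b̂_i), and

$$\sigma_i\cdot b_i\le\alpha\,\frac{1+\delta}{1-\delta}\;\pi_i\cdot b_i .$$

Let S consist of these plans, and put Z = min_{σ∈S} σ·X. The served cells contribute at most α(1+δ)(1−δ)^{−1} OPT_k to E Z. By Cauchy–Schwarz and Lemma 1(ii), the unserved cells contribute at most

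$$(2\eta\,\mathbb E Z^2)^{1/2}\le2\sqrt\eta\,f(S)=\delta f(S).$$

Hence f(S) ≤ α(1+δ)(1−δ)^{−2} OPT_k ≤ (1+ε)α OPT_k. ∎

### A.6 Proof of Theorem 3 and Corollary 1

Put δ = ε/7. By Lemma 1(iii) and a union bound, with probability at least 9/10 we have f̂(S) ∈ (1±δ)f(S) for all non-empty S ⊆ Π of size at most k. Let O ⊆ Π be optimal with |O| = k, let M = f(O), and let β be given by Lemma 2.

*Part (a).* Put W = (1+δ)kM. For each j ≤ k, the j plans of largest β-weight form a set O_j with f̂(O_j) ≤ W/j.

Let G_i be the value of f̂ on the best set of size i in the beam. On each sample, the saving from adding all of O_j is at most the sum of the savings from adding its members separately. This is the usual greedy inequality (Nemhauser, Wolsey, and Fisher 1978). Some single extension therefore saves at least (G_i − W/j)/j, and

$$G_{i+1}\le(1-1/j)\,G_i+W/j^2 .$$

We show by induction that G_i ≤ 4W/(i+3). This holds for i = 1. For i < k, put v = i+3 and j = ⌈v/2⌉ ≤ k.

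- If v is even, then G_{i+1} ≤ 4W(v−1)/v² ≤ 4W/(v+1).
- If v is odd, then G_{i+1} ≤ (4W/(v+1))·(1 − 1/v + 1/(v+1)) ≤ 4W/(v+1).

The bound also holds if the search is initialized with the best pairs. The returned set has f(S) ≤ G_k/(1−δ), which proves (a).

*Part (b).* For π ∈ Π and a distribution ν on Π, let Φ_π(ν) be the expected value of f̂ on π together with k−1 independent draws from ν. It is the average, over the sampled cost vectors x, of

$$\int_0^{\pi\cdot x}\nu\big(\{\sigma:\sigma\cdot x>z\}\big)^{k-1}\,dz .$$

This is an explicit non-negative combination of powers of non-negative linear functions of ν, so it is convex.

We minimize each Φ_π to within a factor 1+δ by the ellipsoid method (Grötschel, Lovász, and Schrijver 1988), and keep the best result. We then fix the draws one at a time without increasing the conditional expectation, which is computed by the same formula.

It remains to exhibit a good pair (π, ν). Let R be the set obtained from k independent uniform draws from O. Lemma 2 gives

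$$\sum_{\pi\in O}\beta_\pi\,\mathbf 1[\pi\in R]\,f(R)\le M .$$

Each π ∈ O lies in R with probability 1 − (1−1/k)^k ≥ 1 − 1/e. Taking expectations, some π satisfies E[f(R) | π ∈ R] ≤ eM/(e−1).

Now condition on the non-empty set of positions at which π was drawn. The other draws number at most k−1, and they are independent and uniform on O∖{π}. Additional draws cannot increase f. For ν uniform on O∖{π}, we conclude that Φ_π(ν) ≤ (1+δ)eM/(e−1).

The total additional factor is (1+δ)²/(1−δ) ≤ 1+ε, which proves (b).

*Corollary 1.* Apply Theorems 2 and 3 with ε divided by a suitable constant. Exhaustive selection on f̂ loses only (1+δ)/(1−δ). If the pool has fewer than k plans, return all of it. ∎

### A.7 Proof of Theorem 4 and Corollary 2

*Construction.* Choose k disjoint sets T₁, …, T_k of d actions uniformly at random. The family 𝒫 has two kinds of plans.

- The i-th *hidden plan* uses each action of T_i exactly ℓ times.
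- A *decoy* uses R distinct actions once each. All such vectors are included.

*The gap.* All costs in T_i are at most k^{−1/d} with probability 1/k, independently over i. With probability at least 1/2, some hidden plan therefore costs at most dℓk^{−1/d}. By Lemma 1(i), OPT_k ≤ 2dℓk^{−1/d}.

By Hoeffding's inequality, a decoy costs at most R/4 with probability at most e^{−R/8} ≤ 1/(2k). Any set of at most k decoys thus has f ≥ R/8. Its ratio is at least (d−j+1)k^{1/d}/(16d).

*The planner's answers.* The planner breaks ties in favor of decoys, and then by a fixed order. Given a query w, call the 2R actions of least weight *cheap*, breaking ties by index. Let τ be their largest weight.

Suppose that every T_i contains fewer than j cheap actions. Then each hidden plan has weight at least (d−j+1)ℓτ = Rτ. At least $\binom{2R}{R}\ge 2^R\ge K$ decoys use only cheap actions, and each has weight at most Rτ. The answer is then the same as for the family containing only decoys.

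For a fixed query, the supposition fails with probability at most $k\binom dj(2R/n)^j$.

*Counting calls.* Fix the randomness of an algorithm that makes at most q calls, and run it on the family containing only decoys. This fixes its queries and its output. A fixed output vector equals a given hidden plan with probability at most $1/\binom nd\le(d/n)^d\le(2R/n)^j$.

The run on 𝒫 is therefore identical and outputs no hidden plan, except with probability at most

$$(q+k)\,k\binom dj(2R/n)^j .$$

If q is below the stated bound, this is less than 1/2. By averaging, there is a fixed 𝒫 on which the algorithm succeeds with probability less than 1/2. This proves Theorem 4.

*Corollary 2.* For (a), take j = d = t+1, so that R = O(log n). Since k ≤ n^{1/3}, the resulting lower bound exceeds n^{t+1/2} for large n. The number of calls in Theorem 1 is below n^{t+1/2}.

For (b), let c be the ratio, and take j = ⌊ln k/(2 ln(64c))⌋ and d = 2j. The ratio in Theorem 4 is then at least 2c. We have R = O(log² n) and $\binom dj\le4^j$, so the number of calls is n^{Ω(j)}. ∎

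### A.8 Proof of Theorem 5

We use the following result of Manurangsi (2020). Under randomized Gap-ETH, for every ε > 0 and every function T, no algorithm running in time T(d)N^{o(d)} distinguishes the following cases for a set system of size N:

- *Yes:* some d sets cover the universe U.
- *No:* every d sets cover at most a 1 − 1/e + ε fraction of U.

We choose ε so that this fraction is 0.65. We may assume that d ≥ 2 and that every element lies in some set.

Join a source to a target by k internally disjoint chains. Each chain has one stage per element of U. In the stage for an element, there is one parallel edge for each set J containing it. In chain i, this edge costs X_{i,J}/|U|, where the X_{i,J} are independent and uniform on [0,1]. The edge costs are a linear image of a log-concave vector, so they are log-concave.

*Yes case.* In each chain, take a path that uses only the d covering sets. It costs at most k^{−1/d} with probability at least 1/k, independently across chains. Lemma 1(i) gives OPT_k ≤ 2k^{−1/d}.

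*No case.* Put D = ⌊3d/2⌋, so that D ≥ 4d/3. By averaging over d-subsets, any D sets cover at most a 1.5 · 0.65 = 39/40 fraction of U.

Fix a path, and let v₁ ≥ v₂ ≥ … be the fractions of its stages assigned to the different sets. Then Σ_{i>D} v_i ≥ 1/40. Group the indices by their residue modulo D. Each group has total weight at least

$$v_D+v_{2D}+\dots\ge\frac1D\sum_{i>D}v_i\ge\frac1{40D}.$$

The D group costs are independent and log-concave, and each has mean at least 1/(80D). By Lemma 1(i), the path costs at most y with probability at most (80Dy)^D. Taking y = (2k)^{−1/D}/(80D) and a union bound shows that any k paths have

$$f\ge y/2\ge k^{-1/D}/(320D).$$

*Distinguishing the cases.* Run the supposed algorithm with t = 8d−1 and k = ⌈2560cD⌉^{8d}. In the yes case, its output has f ≤ 2c·k^{1/(8d)−1/d}. Since 1/d − 1/D ≥ 1/(4d), the lower bound in the no case is at least four times this value. By Lemma 1(iii), sampling the cost of the output distinguishes the two cases.

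As k and t depend only on d, the total time is T(d)N^{o(d)} for some function T, which is a contradiction. ∎
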